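\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\cs}{\mathcal{S}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Sim}{\mathsf{Sim}}
\DeclareMathOperator{\sk}{sk}
\allowdisplaybreaks

\title{The Price of Anonymity in One-Round\\ $K$-Private Set Intersection with Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $K$-private set intersection ($K$-PSI) with values, each of $M$ parties attaches at most one of $V$ values to each identifier. A user should learn whether $K$ parties attach the same value to a secret identifier, and nothing else. Private membership aggregation (PMA) handles identifiers without values with a download nearly linear in $M$. We show that this cost is in general unattainable once values are present. We use the one-round type I model of PMA, with honest-but-curious participants, shared randomness hidden from the user, a fixed collusion level, and error and leakage $0<\epsilon\le10^{-4}$. For $K\ge\min\{V,\sqrt M\}$ and $K\ge2$, the optimal download is $M\min\{V,M/K\}$ bits, up to a factor polylogarithmic in $M/\epsilon$. Thus a one-bit answer can require $\Omega(M^{3/2})$ bits. The converse covers nonlinear schemes and uses only the anonymity of the parties. The achievable scheme works for all $K\ge2$, but for smaller $K$ our converse is only $\Omega(MK)$. When the user is to learn the values held by at least $K$ parties and $\epsilon\le1/(4M)$, we find the optimal download up to a polylogarithmic factor for all $K\ge2$.
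\end{abstract}

\section{Introduction}
Private set intersection (PSI) lets several parties find their common elements while hiding the others. Its information-theoretic versions \cite{wang_psi,wang_mp} are built on private information retrieval (PIR) \cite{pir}, and their main measure of efficiency is the download cost.

$K$-PSI was introduced by Elkordy, Ezzeldin and Avestimehr \cite{kpsi}. There, an identifier is stored together with a value, such as an insurance claim. The user asks whether the identifier appears with the \emph{same value} at $K$ or more of the $M$ parties. Both the agreeing parties and their value must stay hidden. The cost of that scheme, as reported in \cite{pma}, is $O(M^K(K-1))$. Nomeir, Vithana and Ulukus \cite{pma} proposed private membership aggregation (PMA) to bring this exponential cost down to a linear one. Their schemes use cross-subspace alignment \cite{csa}, hide the queried identifier, and download $O(M)$ field symbols for fixed collusion parameters. However, PMA reveals the number of parties that store the identifier, and it has no values. This leaves open whether the problem with values can be solved at a nearly linear cost.

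One-round schemes of this kind are closely tied to private simultaneous messages (PSM) \cite{fkn,ik}. When each party holds one bit, perfect PSM protocols for symmetric functions are now well understood. Superlinear lower bounds appear in \cite{hw}, and \cite{bckpp} proves that OR and majority need $(1-o(1))M\log M$ bits. In the other direction, $O(M\log^3M\log\log M)$ bits suffice for majority \cite{bckpp}, and $M^{1+o(1)}$ bits suffice for every symmetric function \cite{bpp}. For larger alphabets, the general protocols for symmetric functions in \cite{es} have cost exponential in the alphabet size. For $K$-PSI, standard PSM tools give about $M\min\{V,M\}$ bits for $V$ possible values, by testing every value or comparing every pair of parties. Nearly quadratic lower bounds are known for some functions by counting subfunctions \cite{bhilm,br}. These include element distinctness when the bits of a value belong to different parties \cite{bhilm}. That counting argument gives at most $O(M\log M)$ for $K$-PSI, where a party holds a whole value; see Remark~\ref{rem:nech}.

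In this paper, we determine the one-round download cost of $K$-PSI with values up to a polylogarithmic factor, for $K\ge\min\{V,\sqrt M\}$ and small positive error. The cost is $M\min\{V,M/K\}$. For large alphabets, it is nearly linear when $K$ is a constant fraction of $M$, and it rises to $M^{3/2}$ at $K=\sqrt M$. To our knowledge, this is the first lower bound for $K$-PSI that exceeds $M$ by a polynomial factor. For smaller $K$, our bounds do not match. We also treat the over-threshold version \cite{ks}, in which the user learns the values held by at least $K$ parties. For this version and error at most $1/(4M)$, our bounds match up to a polylogarithmic factor for all $K\ge2$.

The converse rests on a conflict between short answers and anonymity. As in \cite{bhilm}, we give the user some answers that were never sent: those that one party would give for $m$ different values. They reveal $m$ bits of the histogram. If another party has a short answer, removing it loses few of these bits. Yet the other answers cannot account for that party's own contribution to the histogram. The lost bits therefore point to its value. This exposes about $mK$ parties at once, which $m$ short extra answers cannot do in an anonymous scheme.

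The achievable scheme departs from PMA in one essential way. A scheme that decodes from the sum of the answers needs a quadratic download for large alphabets, even at $K=M/2$. We instead split the parties into random groups, discard the locally rare values within each group, and add what remains. A value held by $K$ parties survives in every group, so its count stays exact. All intermediate results are hidden without interaction.

\section{Problem Formulation}
There are $M$ parties, each with $N$ databases, and $E$ identifiers. Party $i$ has a record $X_{ik}\in[V]\cup\{\bot\}$ for each $k\in[E]$, where $\bot$ means that it does not store the identifier. All databases of a party hold its records. The databases of all parties share randomness $\cs$, which is independent of the records and unknown to the user. The parties exchange nothing else. All participants follow the scheme, and the user does not collude with a database. The data model of \cite{pma} is the case $V=1$.

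The user is interested in an identifier $\theta\in[E]$. Its histogram and its set of \emph{popular} values are
\begin{align}
f(v)&=|\{i:X_{i\theta}=v\}|,\quad v\in[V],\\
\ch&=\{v:f(v)\ge K\},
\end{align}
where $2\le K\le M$. In \emph{$K$-PSI}, the required output is the bit $\one(\ch\ne\emptyset)$. In \emph{list $K$-PSI}, it is the set $\ch$.

The user sends a query $Q_{ij}$ to database $j$ of party $i$. The queries are generated independently of the records and of $\cs$. Up to $T<N$ databases of a party may collude, which is type I collusion in \cite{pma}. For uniform $\theta$, we require
\begin{align}\label{eq:user}
I(\theta;(Q_{ij})_{j\in\mathcal T})=0,\quad i\in[M],\ |\mathcal T|\le T.
\end{align}
Each database returns one binary string $A_{ij}$ of a fixed length, determined by its query, its records and $\cs$. The download cost $D$ is the total length of these strings. We do not count the upload or the size of $\cs$.

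Let $\View(X)$ be the collection of all queries and answers when the records are $X$. For every $\theta$ and $X$, the user's decoder must satisfy
\begin{align}\label{eq:correct}
\PP(\text{the decoded output is wrong})\le\epsilon.
\end{align}
We consider two requirements of the form
\begin{align}\label{eq:tv}
d_{\rm TV}\big(\View(X),\View(X')\big)\le\epsilon,
\end{align}
where $d_{\rm TV}$ is the total variation distance. A scheme is \emph{private} if, for every $\theta$, \eqref{eq:tv} holds whenever $X$ and $X'$ have the same required output. It is \emph{anonymous} if, for every $\theta$, \eqref{eq:tv} holds whenever $X'$ arises from $X$ by permuting $X_{1\theta},\ldots,X_{M\theta}$.

Every private scheme is anonymous. An anonymous scheme may reveal the whole histogram, and anonymity plays the role of the blind estimation requirement in \cite{pma}. We write $D^*_{\rm bit}$ and $D^*_{\rm list}$ for the least download of a private scheme satisfying \eqref{eq:user} and \eqref{eq:correct} in the two problems.

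Logarithms are binary, except for $\ln$, and $h_2$ is the binary entropy function. The largest possible number of popular values is
\begin{align}
B=\min\{V,\lfloor M/K\rfloor\}.
\end{align}

\section{Main Results}
Below, $C$ is an absolute constant and $C_T$ depends only on $T$.

\begin{theorem}\label{thm:bit}
For $2\le K\le M$, $N\ge T+1$ and $0<\epsilon\le10^{-4}$,
\begin{align}\label{eq:main}
\frac{M\min\{B,K\}}{25000}\le D^*_{\rm bit}\le C_T\,MB\log^C\frac M\epsilon.
\end{align}
The lower bound holds for every anonymous scheme. If $K\ge\min\{V,\sqrt M\}$, then $B\le K$, and for fixed $T$ the two bounds agree up to a factor polylogarithmic in $M/\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:list}
For $2\le K\le M$, $N\ge T+1$ and $0<\epsilon\le1/(4M)$,
\begin{align}
\frac14\le\frac{D^*_{\rm list}}{MB\log(2V/B)}\le C_T\log^C\frac M\epsilon.
\end{align}
The lower bound holds for every anonymous scheme.
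\end{theorem}

Call a scheme \emph{additive} if there is a finite abelian group $\Gamma$ such that the answers of each party encode an element of $\Gamma$ in at least $\log|\Gamma|$ bits, and the decoder uses the answers only through the sum of these $M$ elements. The type I schemes of \cite{pma} have this form.

\begin{theorem}\label{thm:add}
For $2\le K\le M$ and $\epsilon\le1/2$, every additive $K$-PSI scheme satisfying \eqref{eq:correct} has
\begin{align}
D\ge(1-h_2(\epsilon))\,M\min\{V,M-K+1\}.
\end{align}
\end{theorem}

\begin{remark}
For $V\ge K=\lceil\sqrt M\rceil$, Theorem~\ref{thm:bit} gives $D=\Omega(M^{3/2})$. Without anonymity, the user could retrieve a short fingerprint of each party's value, using $O(M\log(M/\epsilon))$ bits for fixed $T$. The same lower bound applies to anonymous schemes that output $\max_vf(v)$, the analogue of the PMA count in the presence of values.
\end{remark}

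\begin{remark}
For $K=\lfloor M/2\rfloor$ and $V\ge M$, additive schemes need $\Omega(M^2)$ bits, while the optimum is $M$ times a polylogarithmic factor.
\end{remark}

\begin{remark}\label{rem:nech}
The method of \cite{bhilm} compares the total length of all possible answers of a block of parties with the logarithm of the number of subfunctions on that block. Here each party has $V+1$ possible answers. A subfunction is determined by the histogram outside the block, so there are at most $(M+1)^V$ of them. The comparison yields at most $\log(M+1)$ bits per block.
\end{remark}

\section{Proposed Schemes}
The schemes use the parameters
\begin{align}
\lambda&=\lceil\ln(8M^2/\epsilon)\rceil,\quad w=2\lambda+1,\quad s=145\lambda^2,\\
G&=\max\{1,\lfloor K/(12\lambda)\rfloor\},\quad \mu=K/G.
\end{align}
We always have $1\le\mu<24\lambda$, and $\mu\ge12\lambda$ when $G\ge2$. All constants in expressions such as $\lambda^{O(1)}$ are absolute.

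\subsection{Sketches and Summing Gates}\label{sec:blocks}
A \emph{tag} is an integer $u$ with $w$ binary digits $u_1,\ldots,u_w$. We set $u_0=1$. Let $F$ be a histogram on tags with total mass at most $M$. Its \emph{sketch} has the entries
\begin{align}
\sk(F)_{q,r,t}=\sum_{u\equiv r\ ({\rm mod}\ q)}F(u)\,u_t,
\end{align}
where $q$ runs over the first $sw$ primes, $r\in\mathbb Z_q$ and $0\le t\le w$. This combines the digit counters of \cite{cm} with the residue classes of \cite{gm}. The sketch is linear in $F$ and has $\lambda^{O(1)}$ entries, each at most $M$. The sketch of a single tag is a binary vector.

A \emph{cell} $(q,r)$ is \emph{pure} if $\sk(F)_{q,r,0}>0$ and each $\sk(F)_{q,r,t}$ is either $0$ or $\sk(F)_{q,r,0}$. A pure cell \emph{displays} the tag with digits $\one(\sk(F)_{q,r,t}>0)$, together with the count $\sk(F)_{q,r,0}$. For $a>0$, let $\cd_a(F)$ be the set of tags displayed with a count of at least $a$. By Lemma~\ref{lem:sketch}, this is exactly $\{u:F(u)\ge a\}$ when $F$ is supported on at most $s$ tags.

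A map between strings of $\lambda^{O(1)}$ bits is \emph{shallow} if it has a Boolean circuit of fan-in two and depth $O(\log\lambda)$. A \emph{summing gate} has between $1$ and $M$ children, each of which supplies a binary vector of the same length $\lambda^{O(1)}$. It adds these vectors over the integers and applies a shallow map to the binary representation of the sum.

For a list $\Lambda=(\Lambda_{j,0},\Lambda_{j,1})_j$ of pairs of strings, called \emph{labels}, and a binary vector $y$, write $\Lambda[y]=(\Lambda_{j,y_j})_j$. Lemma~\ref{lem:gate} turns labels for the output of a summing gate into labels for its inputs. The selected input labels reveal the selected output labels and nothing else. The label length grows by a factor $\lambda^{O(1)}$, whatever the number of children.

\subsection{Proposed Scheme for $K$-PSI}\label{sec:bit}
Steps 1--3 turn a record $x_i\in[V]\cup\{\bot\}$ of party $i$ into a message $U_i(x_i)$. Step 4 delivers the messages for identifier $\theta$.

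\subsubsection*{Step 1: Initialization}
The shared randomness contains three independent maps. The fingerprint $\phi:[V]\to\{0,1\}^{2\lambda}$ and the grouping $\gamma:[M]\to[G]$ are uniformly random. The bucket map $h:[V]\to[B]$ is the identity if $B=V$ and is uniformly random otherwise. The tag of a value $v$ is $(\phi(v),0)$.

For each bucket $b$, party $i$ forms a binary vector $y_{ib}$. It is the sketch of the tag of $x_i$ if $x_i\ne\bot$ and $h(x_i)=b$, and it is zero otherwise.

\subsubsection*{Step 2: The Tree of Gates}
The vectors $y_{ib}$ are the leaves of a tree with three levels of summing gates.

For each bucket $b$ and nonempty group $g$, a \emph{group gate} adds the vectors $y_{ib}$ with $\gamma(i)=g$. The sum is the sketch of a histogram $F_{bg}$. The gate outputs the binary digits of $\sk(F'_{bg})$, where $F'_{bg}$ is the restriction of $F_{bg}$ to $\cd_{\mu/2}(F_{bg})$.

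For each $b$, a \emph{bucket gate} adds the outputs of its group gates. Weighting the digit sums by powers of two gives the sketch of
\begin{align}
F'_b=\sum_gF'_{bg}.
\end{align}
The gate outputs the bit $\one(\cd_K(F'_b)\ne\emptyset)$.

The \emph{root} adds these $B$ bits and outputs whether the sum is positive. The maps at the first two levels are shallow by Lemma~\ref{lem:sketch}, and the map at the root is a comparison.

\subsubsection*{Step 3: Labels}
The output of the root is given the labels $(0,1)$. Using $\cs$, the parties apply Lemma~\ref{lem:gate} from the root downwards, with independent randomness at each gate. This produces a list $\Lambda^{ib}$ for each leaf. The message of party $i$ is
\begin{align}\label{eq:message}
U_i(x_i)=\big(\gamma(i),\Lambda^{i1}[y_{i1}],\ldots,\Lambda^{iB}[y_{iB}]\big).
\end{align}
As there are three levels, this message has a fixed length of $B\lambda^{O(1)}$ bits.

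\subsubsection*{Step 4: Queries and Answers}
This step is the symmetric retrieval scheme of \cite{pma}, applied to the messages. It uses $T+1$ databases per party. Let $\mathbb F$ be the smallest field of characteristic two with at least $T+2$ elements, and let $\alpha_1,\ldots,\alpha_{T+1}\in\mathbb F$ be distinct and nonzero. The user sends
\begin{align}
Q_{ij}=e_\theta+\sum_{\ell=1}^T\alpha_j^\ell Z_{i\ell},
\end{align}
where $e_\theta\in\mathbb F^E$ is the $\theta$th unit vector and the $Z_{i\ell}$ are independent and uniform in $\mathbb F^E$.

Party $i$ computes $U_i(X_{ik})$ for all $k\in[E]$ and splits these messages into field symbols. Let $P_{it}\in\mathbb F^E$ collect their $t$th symbols. For each $t$, database $j$ returns
\begin{align}\label{eq:answer}
\langle P_{it},Q_{ij}\rangle+\sum_{\ell=1}^T\alpha_j^\ell Z'_{it\ell},
\end{align}
where the $Z'_{it\ell}$ are fresh uniform symbols from $\cs$.

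\subsubsection*{Decoding}
The answers in \eqref{eq:answer} are $T+1$ evaluations of a polynomial of degree at most $T$. Its constant term is the $t$th symbol of $U_i(X_{i\theta})$. The user interpolates, reads the grouping from the messages, and decodes the labels from the leaves up to the root.

\begin{remark}
The eavesdropping constraint of \cite{pma}, in which a party observes $Y$ links of another party, can be met when $N>\max(T,Y)$. Replace $T$ by $\max(T,Y)$ in Step 4 and keep the symbols $Z'_{it\ell}$ within party $i$. The queries and answers on any $Y$ of its links are then uniform.
\end{remark}

\subsection{Proposed Scheme for List $K$-PSI}\label{sec:list}
We use the same $\phi$, $h$ and $\gamma$, and build one copy of the group and bucket gates for each of the $\lceil\log(V+1)\rceil$ binary digits of a value. In copy $t$, the tag of $v$ is $(\phi(v),v_t)$, where $v_t$ is the $t$th digit of $v$.

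There is no root. Each bucket gate outputs the sketch of the indicator function of $\cd_K(F'_b)$, and each of its output bits has the labels $(0,1)$. Steps 3 and 4 are otherwise unchanged. The user reads the tags from these sketches and joins the digits that carry the same fingerprint.

\begin{remark}
Thinning local data before a linear sketch is also used for approximate heavy hitters in \cite{gkss}. Here the thinning is done jointly by a group, its result is hidden, and the threshold is exact.
\end{remark}

\section{Conclusions}
The nearly linear download of PMA does not extend to $K$-PSI with values. In one round, with fixed $T$ and small positive error, the optimal download is $M\min\{V,M/K\}$ up to a polylogarithmic factor whenever $K\ge\min\{V,\sqrt M\}$. In this range, hiding only who holds each value costs almost as much as hiding everything but the output bit.

For $K<\min\{V,\sqrt M\}$, we obtained nearly matching bounds only for the list version. The one-bit version remains open there, including the case $K=2$ with a large alphabet. We did not optimize the logarithmic factors, and we did not determine the cost at zero error.

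\section{Appendix: Proofs}
Lemmas~\ref{lem:sketch}--\ref{lem:scheme} give the upper bounds in Theorems~\ref{thm:bit} and~\ref{thm:list}. Lemmas~\ref{lem:core} and~\ref{lem:bitlb} give the lower bound in Theorem~\ref{thm:bit}. Lemma~\ref{lem:listlb} gives the lower bound in Theorem~\ref{thm:list}, and Lemma~\ref{lem:add} gives Theorem~\ref{thm:add}.

\subsection{Achievability}
We use the standard facts that comparison, subtraction and iterated addition of $\lambda^{O(1)}$ integers with $\lambda^{O(1)}$ digits are shallow \cite{vollmer}. So is any map from $O(\log\lambda)$ bits to $\lambda^{O(1)}$ bits. Shallow maps remain shallow when $\lambda^{O(1)}$ of them are applied in parallel, or a constant number in sequence.

\begin{lemma}\label{lem:sketch}
A pure cell displays a tag $u$ in the support of $F$, with the count $F(u)$. If the support has at most $s$ tags, all of them are displayed. For each fixed $a>0$, the following are shallow functions of $\sk(F)$: the sketch of the restriction of $F$ to $\cd_a(F)$, the sketch of the indicator of $\cd_a(F)$, and the bit $\one(\cd_a(F)\ne\emptyset)$.
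\end{lemma}

\begin{Proof}
Since $F$ is nonnegative, a cell is pure exactly when it meets the support and all support tags in it agree in every digit. This means that it contains exactly one support tag, which proves the first claim.

The difference of two distinct tags has fewer than $w$ prime divisors. If the support has at most $s$ tags, fewer than $sw$ primes divide a difference between a given support tag and another one. Some prime in the sketch therefore isolates that tag.

For the last claim, find the pure cells and their tags by comparisons. Mark a pure cell if its count is at least $a$ and no earlier pure cell displays the same tag. Each tag of $\cd_a(F)$ has exactly one marked cell. To compute a residue $u\bmod q$, add the numbers $u_t(2^{t-1}\bmod q)$ for $1\le t\le w$, and reduce the resulting $O(\log\lambda)$-bit integer. Entry $(q,r,t)$ of the first required sketch is the sum of the counts of the marked cells whose tags satisfy $u\equiv r\pmod q$ and $u_t=1$. For the second sketch, replace each count by one. The required bit says whether any cell is marked. This is a constant number of shallow stages.
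\end{Proof}

\begin{lemma}\label{lem:good}
Fix the records. With probability at least $1-\epsilon/2$ over $(\phi,h,\gamma)$, the following hold. The map $\phi$ is injective on the support of $f$. Each bucket has at most $s$ popular values. For every bucket $b$, in every copy of the gates, $\cd_K(F'_b)$ is the set of tags of the popular values in $b$.
\end{lemma}

\begin{Proof}
Let $f_g(v)$ be the number of parties in group $g$ that hold $v$, and put
\begin{align}
W_b=\sum_{v:h(v)=b}\min\{1,f(v)/K\}.
\end{align}
Consider these conditions:
\begin{enumerate}
\item $\phi$ is injective on the support of $f$.
\item For all $v$ and $g$, $f_g(v)\ge\mu/2$ if $f(v)\ge K$, and $f_g(v)<\mu/2$ if $f(v)<K/4$.
\item $W_b\le3\lambda$ for all $b$.
\item For all $b$ and $g$, at most $s$ values $v$ have $h(v)=b$ and $f_g(v)>0$.
\end{enumerate}
For a sum $Z$ of independent $[0,1]$-valued variables, we use the Chernoff bounds
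\begin{align}
\PP(Z\le\nu/2)&\le e^{-\nu/8}\quad\text{if }\EE Z\ge\nu,\label{eq:c1}\\
\PP(Z\ge2\nu)&\le e^{-\nu/3}\quad\text{if }\EE Z\le\nu,\label{eq:c2}\\
\PP(Z\ge a)&\le e^{2\EE Z-a}.\label{eq:c3}
\end{align}

Condition 1 fails with probability at most $M^22^{-2\lambda}\le M^2e^{-\lambda}$.

Condition 2 is automatic if $G=1$. Otherwise $\mu\ge12\lambda$, and $f_g(v)$ is binomial with mean $\mu f(v)/K$. Apply \eqref{eq:c1} with $\nu=\mu$ or \eqref{eq:c2} with $\nu=\mu/4$. Each of the at most $M^2$ pairs $(v,g)$ with $f(v)>0$ fails with probability at most $e^{-\lambda}$.

Condition 3 is automatic if $B=V$. Otherwise $\EE W_b\le M/(KB)\le2$, so each bucket fails with probability at most $e^{4-3\lambda}\le e^{-\lambda}$ by \eqref{eq:c3}.

For condition 4, fix an $h$ that satisfies condition 3. For a given $g$, the events $f_g(v)>0$ concern disjoint sets of parties and are independent. Moreover,
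\begin{align}
\PP(f_g(v)>0)\le\min\Big\{1,\frac{f(v)}G\Big\}\le\mu\min\Big\{1,\frac{f(v)}K\Big\}.
\end{align}
The expected number of such values in bucket $b$ is at most $\mu W_b\le72\lambda^2$. By \eqref{eq:c3}, each pair $(b,g)$ fails with probability at most $e^{144\lambda^2-s}\le e^{-\lambda}$.

The total failure probability is at most $4M^2e^{-\lambda}\le\epsilon/2$. Suppose that all four conditions hold. By conditions 1 and 4 and Lemma~\ref{lem:sketch}, $F'_b$ gives the tag of each value $v$ present in bucket $b$ the count
\begin{align}
f'(v)=\sum_gf_g(v)\,\one(f_g(v)\ge\mu/2)\le f(v).
\end{align}
By condition 2, $f'(v)=f(v)$ for popular $v$, and $f'(v)=0$ if $f(v)<K/4$. By condition 3, at most $12\lambda\le s$ values in a bucket have $f(v)\ge K/4$. Thus all tags of $F'_b$ are displayed, and those with a count of at least $K$ are exactly the tags of the popular values.
\end{Proof}

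The next lemma uses one known result, which follows from \cite{barrington,kilian,fkn}.

\begin{fact}\label{fact:dre}
Let $\psi$ be a Boolean function with a circuit of fan-in two and depth $\delta$. There is a random list $L$ of label pairs, one pair per input bit, of total length $2^{O(\delta)}$, with the following properties. The two labels in a pair have the same fixed length. The tuple $L[y]$ determines $\psi(y)$ without error, and its distribution depends only on $\psi(y)$.
\end{fact}

We combine it with private table lookups modulo small primes. This is the composition used for symmetric functions in \cite{bckpp}, and the lookup is a variant of \cite[Lemma 4]{bpp}.

\begin{lemma}\label{lem:gate}
Fix a summing gate with $n$ children and a label length $\ell$. There are a decoder, a randomized map $\Sim$, and a randomized procedure that turns any list $\Lambda$ of $\ell$-bit output labels into input lists $\Lambda^1,\ldots,\Lambda^n$, with the following properties. The input labels have a common length $\ell\lambda^{O(1)}$ that does not depend on $n$. For every fixed $\Lambda$ and all inputs $y^1,\ldots,y^n$ with gate output $z$, the tuple $(\Lambda^i[y^i])_{i\le n}$ decodes to $\Lambda[z]$ and has the distribution of $\Sim(\Lambda[z])$.
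\end{lemma}

\begin{Proof}
Let $\sigma=\sum_iy^i$. Let $\mathcal P$ be the set of the first $\lceil\log(M+1)\rceil$ primes, whose product $P$ exceeds $M$. Let $\rho$ be the string of binary digits of all residues $\sigma_j\bmod p$ with $p\in\mathcal P$.

The map $\rho\mapsto\sigma$ is shallow. Indeed, by the Chinese remainder theorem, $\sigma_j$ is congruent modulo $P$ to a sum of $|\mathcal P|$ integers in $[0,P)$, each a function of one residue. Add them, subtract each of $0,P,\ldots,(|\mathcal P|-1)P$ in parallel, and keep the result in $[0,P)$. Hence each output bit $z_k$ is a shallow function of $\rho$.

Define $\psi_k(\rho,a_0,a_1)=a_{z_k}$. For each $k$ and each $t\in[\ell]$, apply Fact~\ref{fact:dre} to $\psi_k$ with independent randomness, and set $a_0,a_1$ to the $t$th bits of $\Lambda_{k,0},\Lambda_{k,1}$. Let $L_0$ collect the labels selected by these two bits, over all $(k,t)$. It does not depend on the inputs of the gate. Let $\tau_{jp}(r)$ collect the labels selected by the digits of the residue $\sigma_j\bmod p$ when this residue is $r$. Then
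\begin{align}\label{eq:outer}
\big(L_0,\ (\tau_{jp}(\sigma_j\bmod p))_{j,p}\big)
\end{align}
has length $\ell\lambda^{O(1)}$, determines $\Lambda[z]$, and has a distribution that depends only on $\Lambda[z]$.

It remains to deliver each table entry in \eqref{eq:outer}. Fix $(j,p)$. Choose independent uniform $r_1,\ldots,r_n\in\mathbb Z_p$ and independent uniform tables $R_0,\ldots,R_{n-1}$ of the same format as $\tau_{jp}$. Put $R_n(r)=\tau_{jp}(r-\sum_ir_i)$. The label of child $i$ for the bit $y^i_j$ contains $d_i=y^i_j+r_i\in\mathbb Z_p$ and the table
\begin{align}
\tilde R_i(r)=R_i(r)\oplus R_{i-1}(r-d_i),\quad r\in\mathbb Z_p.
\end{align}
Both labels of child 1 for coordinate $j$ also contain $R_0(0)$. By telescoping,
\begin{align}\label{eq:tele}
R_0(0)\oplus\bigoplus_{i=1}^n\tilde R_i(d_1+\cdots+d_i)=\tau_{jp}(\sigma_j\bmod p).
\end{align}

Condition on $L_0$ and on all the tables $\tau_{jp}$. The $d_i$ are independent and uniform. Given them, $R_n$ is fixed, and the map from $(R_0,\ldots,R_{n-1})$ to $(\tilde R_1,\ldots,\tilde R_n)$ is a bijection. Thus the $d_i$ and $\tilde R_i$ are jointly uniform. By \eqref{eq:tele}, they and the delivered entry determine $R_0(0)$. The lookup can therefore be simulated from its entry alone.

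Use independent lookups for all $(j,p)$, append $L_0$ to both labels of one input bit, and pad all labels to a common length. The simulator first samples \eqref{eq:outer} and then simulates the lookups.
\end{Proof}

\begin{lemma}\label{lem:scheme}
The schemes of Sections~\ref{sec:bit} and~\ref{sec:list} are private, satisfy \eqref{eq:user} and \eqref{eq:correct}, and meet the upper bounds in Theorems~\ref{thm:bit} and~\ref{thm:list}.
\end{lemma}

\begin{Proof}
For any $T$ of the points $\alpha_j$, the matrix $(\alpha_j^\ell)$ with $1\le\ell\le T$ is invertible. Hence any $T$ queries to a party are jointly uniform, which gives \eqref{eq:user}. In \eqref{eq:answer}, each nonconstant coefficient contains its own uniform symbol $Z'_{it\ell}$. The view can thus be sampled from $\theta$ and the messages $U_i(X_{i\theta})$ alone.

Let $O$ be the output of the root in the first scheme, and the collection of outputs of the bucket gates in the second. By Lemma~\ref{lem:gate}, the user recovers $O$. By Lemmas~\ref{lem:sketch} and~\ref{lem:good}, this gives the required output with probability at least $1-\epsilon/2$.

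For privacy, condition on $(\phi,h,\gamma)$. The gates and their connections depend only on $\gamma$. Given all labels for the outputs of one level and for the levels above it, the selected input labels of the gates at that level are independent. Each has the distribution given by its simulator. Applying the simulators level by level shows that the messages are distributed as $\Sim^*(\gamma,O)$, for a randomized map $\Sim^*$ that does not depend on the records, $\phi$ or $h$.

Let $O^*$ be the output obtained by replacing each $\cd_K(F'_b)$ by the set of tags of the popular values in bucket $b$. In the first scheme, $O^*=\one(\ch\ne\emptyset)$. In the second, $O^*$ is a function of $(\ch,\phi,h)$. In both, the distribution of $(\gamma,O^*)$ depends only on the required output, and $\PP(O\ne O^*)\le\epsilon/2$. The triangle inequality gives \eqref{eq:tv}.

The messages have $B\lambda^{O(1)}$ bits in the first scheme and $B\log(2V)\lambda^{O(1)}$ bits in the second. Step 4 multiplies these lengths by a factor that is bounded in terms of $T$. Finally, $\lambda=O(\log(M/\epsilon))$ and $\log(2V)\le\log(2V/B)\log(2M)$.
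\end{Proof}

\subsection{Converses}
Fix $\theta$ and set all records for the other identifiers to $\bot$. The data is then a vector $x\in([V]\cup\{\bot\})^M$. Let $\omega$ consist of all queries and $\cs$. Let $A_i(v)$ be the concatenated answers of party $i$ when $x_i=v$. It is a function of $v$ and $\omega$, and we denote its length by $c_i$, so that $D=\sum_ic_i$. Random data below is always independent of $\omega$.

\begin{lemma}\label{lem:core}
Consider an anonymous $K$-PSI scheme satisfying \eqref{eq:correct}, with $\epsilon\le10^{-4}$. Let $1\le m\le V$ and $n=2m(K-1)$. If at least $n+1$ parties have $c_i\le c$, then
\begin{align}\label{eq:dichotomy}
c>\frac m{2500}\qquad\text{or}\qquad c\ge\frac{K-1}4-\frac5m.
\end{align}
\end{lemma}

\begin{Proof}
Assume that $c\le m/2500$. Since $h_2(10^{-4})<0.0015$,
\begin{align}\label{eq:delta}
\delta:=h_2(\epsilon)+\frac cm<\frac1{520}.
\end{align}
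Rename $n+1$ parties with $c_i\le c$ as $0,1,\ldots,n$.

\emph{The data.} Let $\beta$ be uniform in $\{0,1\}^m$. Given $\beta$, let $X=(X_1,\ldots,X_n)$ be a uniformly random arrangement of the multiset with $K-2+\beta_v$ copies of each $v\in[m]$ and with $\bot$ in the remaining places. There are always at least $n/2=m(K-1)$ copies of $\bot$. All other parties, including party $0$, hold $\bot$. Put $W=\View(X)$, and let $W_{-i}$ be $W$ without the answers of party $i$.

\emph{The extra answers.} Let
\begin{align}
\Pi=(A_0(1),\ldots,A_0(m)).
\end{align}
This string has $mc_0\le mc$ bits and depends only on $\omega$. Replacing the answers of party $0$ in $W$ by $A_0(v)$ gives the view for data whose required output is $\beta_v$. By \eqref{eq:correct} and Fano's inequality, $H(\beta_v|W,\Pi)\le h_2(\epsilon)$. Write $\beta_{-v}$ for $\beta$ without its $v$th bit. For every $i\in[n]$,
\begin{align}
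\sum_{v=1}^mH(\beta_v|\beta_{-v},W_{-i},\Pi)&\le H(\beta|W_{-i},\Pi)\nonumber\\
&\le H(\beta|W,\Pi)+c\le\delta m.\label{eq:han}
\end{align}
The first inequality follows from the chain rule and the fact that conditioning reduces entropy.

Let $p_{iv}$ be a maximum a posteriori predictor of $\beta_v$ from $(\beta_{-v},W_{-i},\Pi)$, extended arbitrarily to arguments of probability zero. For any string $\pi$ of length $mc_0$, define
\begin{align}
\Delta_i(\pi)=\{v\in[m]:p_{iv}(\beta_{-v},W_{-i},\pi)\ne\beta_v\}.
\end{align}
This set is a function of $(\beta,W,\pi)$. Write $\Delta_i=\Delta_i(\Pi)$. Since $h_2(p)\ge2p$ on $[0,1/2]$, the error probability of $p_{iv}$ is at most half the corresponding entropy in \eqref{eq:han}. Hence
\begin{align}\label{eq:small}
\EE|\Delta_i|\le\delta m/2.
\end{align}

\emph{The set $\Delta_i$ often contains $X_i$.} Fix $i$ and $v$. Each possible arrangement $x$ determines its vector $\beta$. Take an $x$ with $x_i=v$ and $\beta_v=1$, and let $x'$ be obtained by changing $x_i$ to $\bot$. Then $x'$ is a possible arrangement with $\beta_v=0$ and the same $\beta_{-v}$. The map $x\mapsto x'$ is injective. If $x$ has $z$ copies of $\bot$, the ratio of the two multinomial coefficients gives
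\begin{align}\label{eq:ratio}
\frac{\PP(X=x)}{\PP(X=x')}=\frac{K-1}{z+1}\le\frac1m.
\end{align}
For each fixed $\omega$, the arguments $(\beta_{-v},W_{-i},\Pi)$ of $p_{iv}$ are the same under $x$ and $x'$, while $\beta_v$ differs. So if the predictor is right under $x$, it is wrong under $x'$. Summing over $x$ and averaging over $\omega$ gives
\begin{align}\label{eq:switch}
\PP(X_i=v,\ \beta_v=1,\ v\notin\Delta_i)\le\frac1m\PP(v\in\Delta_i).
\end{align}
We also have
\begin{align}
\sum_{v=1}^m\PP(X_i=v,\ \beta_v=1)=m\cdot\frac12\cdot\frac{K-1}n=\frac14.
\end{align}
Summing \eqref{eq:switch} over $v$ and using \eqref{eq:small}, we obtain
\begin{align}\label{eq:hit}
\PP(X_i\in\Delta_i)\ge\frac14-\frac\delta2.
\end{align}

Say that $\pi$ \emph{exposes} party $i$ if $|\Delta_i(\pi)|\le m/64$ and $X_i\in\Delta_i(\pi)$. By \eqref{eq:small} and Markov's inequality, $\PP(|\Delta_i|>m/64)\le32\delta$. By \eqref{eq:delta} and \eqref{eq:hit}, $\Pi$ exposes each party $i\in[n]$ with probability at least
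\begin{align}
\frac14-\frac\delta2-32\delta\ge\frac3{16}.
\end{align}
The exposed fraction of $[n]$ lies in $[0,1]$ and has mean at least $3/16$. It is therefore at least $1/8$ with probability at least $1/16$.

Let $\mathcal E$ be the set of triples $(X,\beta,W)$ for which \emph{some} string $\pi$ exposes at least $n/8$ parties. Membership in $\mathcal E$ does not involve the actual string $\Pi$. We have shown that
\begin{align}\label{eq:real}
\PP((X,\beta,W)\in\mathcal E)\ge1/16.
\end{align}

\emph{Anonymity.} Given $\beta$, let $X^*$ be another uniform arrangement of the same multiset, independent of $(X,\omega)$. Any two such arrangements are permutations of each other. By anonymity, $(X,\beta,\View(X))$ is within total variation distance $\epsilon$ of $(X,\beta,\View(X^*))$. The latter has the same distribution as $(X^*,\beta,W)$. Hence \eqref{eq:real} gives
\begin{align}\label{eq:ideal}
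\PP((X^*,\beta,W)\in\mathcal E)\ge1/16-\epsilon\ge2^{-5}.
\end{align}

Now fix $\beta$, $W$ and a string $\pi$. The sets $\Delta_i(\pi)$ are fixed, and $X^*$ is still a uniform arrangement. Put $t=\lceil n/8\rceil$. Take $t$ parties with $|\Delta_i(\pi)|\le m/64$, and reveal their entries of $X^*$ one at a time. At each step, at least $n/2$ entries remain, and at most $(K-1)m/64=n/128$ of them lie in $\Delta_i(\pi)$. So all $t$ parties are exposed with probability at most $64^{-t}$.

There are at most $\binom nt\le(8e)^t$ choices of the parties and at most $2^{mc}$ strings $\pi$. Therefore
\begin{align}\label{eq:union}
\PP((X^*,\beta,W)\in\mathcal E)\le2^{mc}(e/8)^t\le2^{mc-n/8}.
\end{align}
Together, \eqref{eq:ideal} and \eqref{eq:union} give $mc\ge m(K-1)/4-5$, which is the second alternative in \eqref{eq:dichotomy}.
\end{Proof}

\begin{lemma}\label{lem:bitlb}
Every anonymous $K$-PSI scheme satisfying \eqref{eq:correct}, with $\epsilon\le10^{-4}$, has $D\ge M\min\{B,K\}/25000$.
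\end{lemma}

\begin{Proof}
If exactly $K-1$ other parties hold the value $1$ and the rest hold $\bot$, the output depends on the record of party $i$. Hence $c_i\ge1$ for all $i$, which settles the case $\min\{B,K\}\le25000$.

Otherwise, take $m=\lfloor B/4\rfloor\ge B/5$ and $c=2D/M$. At least $M/2$ parties have $c_i\le c$, and $2m(K-1)+1\le2mK\le M/2$. By Lemma~\ref{lem:core}, either $c>B/12500$ or $c\ge(K-1)/4-1\ge K/5$. Each alternative gives the claim.
\end{Proof}

The next argument is of the kind used for anonymous communication in \cite{sun}: the answers of all but one party say almost nothing, so the last party must supply the whole output.

\begin{lemma}\label{lem:listlb}
Every anonymous list $K$-PSI scheme satisfying \eqref{eq:correct}, with $\epsilon\le1/(4M)$, has $c_i\ge\frac14B\log(2V/B)$ for all $i$.
\end{lemma}

\begin{Proof}
Let $W_{-i}(x)$ be the view for data $x$ without the answers of party $i$. Setting $x_i$ to $\bot$ does not change it. Swapping $x_i$ with another entry changes its distribution by at most $\epsilon$. Alternating these operations turns any $x$ into the all-$\bot$ vector with at most $M-1$ swaps. Thus $W_{-i}(x)$ is within distance $(M-1)\epsilon$ of $W^0=W_{-i}(\bot,\ldots,\bot)$.

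For a partial view $w$, let $\mathcal C(w)$ be the set of decoder outputs over all $2^{c_i}$ ways to complete it. Any coins of the decoder are included in the view. Let $\mathcal L$ be the family of subsets of $[V]$ with at most $B$ elements. Each $S\in\mathcal L$ is the required output for some $x$, so
\begin{align}
\PP(S\in\mathcal C(W^0))\ge1-M\epsilon\ge3/4.
\end{align}
Summing over $S$ gives $2^{c_i}\ge\frac34|\mathcal L|$. As $|\mathcal L|\ge2$, this implies $c_i\ge\frac12\log|\mathcal L|$. Finally, $|\mathcal L|\ge\max\{2^B,(V/B)^B\}\ge(2V/B)^{B/2}$.
\end{Proof}

The last lemma is a reduction from the index problem in one-way communication \cite{knr}.

\begin{lemma}\label{lem:add}
An additive $K$-PSI scheme satisfying \eqref{eq:correct}, with $\epsilon\le1/2$, has $\log|\Gamma|\ge(1-h_2(\epsilon))n$, where $n=\min\{V,M-K+1\}$.
\end{lemma}

\begin{Proof}
Let $\beta$ be uniform in $\{0,1\}^n$. For $v\in[n]$, party $v$ holds $v$ if $\beta_v=1$ and holds $\bot$ otherwise. Let $\Sigma\in\Gamma$ be the sum of the elements sent by these $n$ parties.

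Fix $u\in[n]$. Let $K-1$ further parties hold $u$, and let the rest hold $\bot$. Since $K\ge2$, the required output is $\beta_u$. The sum of all $M$ elements can be computed from $(\Sigma,\omega,u)$, so $H(\beta_u|\Sigma,\omega)\le h_2(\epsilon)$. This holds for every $u$, and hence
\begin{align}
\log|\Gamma|\ge I(\beta;\Sigma|\omega)\ge n(1-h_2(\epsilon)).
\end{align}
Theorem~\ref{thm:add} follows because $D\ge M\log|\Gamma|$.
\end{Proof}

\end{document}
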